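\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ec}{\mathcal E}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jw}{\langle w\rangle}
\allowdisplaybreaks

\begin{document}
\title{\bf Optimal Fixed-domain Posterior Contraction and Asymptotic Normality for Spatial Gaussian Processes under Adaptive Sampling}
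\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian inference for a Mat\'ern field with a nugget when each sampling site may be chosen from the earlier observations. Such data need not be Gaussian, even conditionally on the sites. We prove an information inequality for all sequential designs, which shows that none improves on the minimax rates of fixed designs. The posterior of the microergodic parameter, the smoothness and the nugget attains these rates exactly and is asymptotically normal. This holds in dimension $d\le3$, for priors on a compact parameter set, provided the realized sites become dense and fill some cube at the resolution that the noise permits. On that cube the Bayesian predictor is asymptotically efficient. For stratified designs with adaptively chosen order and positions, credible intervals have their nominal coverage in the limit. The geometric condition cannot be replaced by growth of the usual Fisher information. For $d\ge2$ and smoothness above $d/2$, we construct a sequential design whose sites would determine the microergodic parameter at a polynomial rate had they been fixed in advance, but under which no consistent estimator exists.
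\end{abstract}

\section{Introduction}
We consider the spatial regression model
\begin{equation}\label{model}
Y_i=F(s_i)^\T\beta+X(s_i)+\varepsilon_i,\qquad s_i\in\Dc=[0,1]^d,\quad i=1,\dots,n .
\end{equation}
Here $F:\Dc\to\RR^p$ is known, and the errors $\varepsilon_i$ are independent $\mathcal N(0,\tau)$ variables whose variance $\tau$ is the nugget. The field $X$ is independent of the errors. It is a centered Mat\'ern Gaussian process with spectral density
\[
f_\vartheta(w)=c_\nu\,\theta\,(\alpha^2+|w|^2)^{-\nu-d/2},\qquad c_\nu=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}},
\]
where $\vartheta=(\theta,\nu,\tau,\alpha,\beta)$, $\theta$ is the microergodic parameter, $\nu$ is the smoothness and $\alpha$ is the inverse range. The domain stays fixed as $n$ grows. For $d\le3$, neither $\alpha$ nor the coefficients of smooth regressors can be estimated consistently \citep{Stein99,Zhang04}.

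\citet{LSZ} gave the first posterior contraction rates for \eqref{model}. They took $\nu$ as known and placed one site anywhere in each of $n$ congruent strata. For $\theta$ they obtained a rate close to $n^{-d/(8\nu+2d)}$, by combining the argument of \citet{Sch65} with quadratic variations like those of \citet{LohSun}. They asked whether the faster rate $n^{-d/(4\nu+2d)}$, found on grids by \citet{Chen00} and \citet{Tang21}, survives arbitrary positions within the strata. They also asked for posterior normality, for a theory with unknown $\nu$, and for the efficiency of Bayesian prediction.

For sites fixed in advance, much of this has since been settled. \citet{Cas26} proves efficiency of maximum likelihood and posterior normality for a broad class of models, allowing a nugget and unknown smoothness on designs without large gaps. He also reports concurrent minimax results of Qaqish and coauthors for the Mat\'ern model. \citet{SW26} prove local asymptotic normality on grids without a nugget.

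In many uses of \eqref{model}, however, the sites are not fixed in advance. Prevalence surveys place new sites according to the current map \citep{Chi16}, and so do active learning and Bayesian optimization \citep{Sri10}. The likelihood is unchanged, so the same posterior is computed. But the theory above rests on moments of quadratic forms in a Gaussian vector with a nonrandom covariance matrix, and these are no longer available. For least squares, the difficulties caused by such feedback are classical \citep{LaiWei}. For Gaussian processes, \citet{Ha23} add random exploration to Bayesian optimization in order to learn the covariance parameters. \citet{Wang26} studies GP-UCB with estimated parameters, using a sequential factorization of the likelihood and identities for posterior means of the kind we also use. We know of no sharp rates, minimax lower bounds or limiting posterior for these parameters under adaptive sampling.

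This paper supplies them. First, we bound the Kullback--Leibler divergence between two spectral densities, uniformly over all sequential designs, by an explicit integral (Theorem \ref{thm:info}). It follows that adaptivity cannot improve the rates.

Second, we show that adaptivity cannot worsen the rates either, as long as the realized sites become dense and fill some cube at the resolution $n^{-1/(2\nu+d)}$ (Theorem \ref{thm:bvm}). Nothing is assumed about how the sites came to do so. The theorem is for $d\le3$ and priors on a compact set, and it gives a Gaussian limit for the posterior with all parameters unknown. It leads to efficient prediction (Theorem \ref{thm:pred}), and to valid credible intervals when the positions in the stratified design are chosen adaptively (Theorem \ref{thm:strat}).

Third, we show that the usual information formula can be entirely misleading (Theorem \ref{thm:counter}). If $d\ge2$ and $\nu>d/2$, a rule that samples where two kriging predictors agree makes this formula diverge polynomially while $\theta$ has no consistent estimator.

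The main technical step is a lower bound on the information actually collected. The derivative of the kriging predictor with respect to a covariance parameter is a martingale plus a drift, and the squared norm of the drift is controlled by that information. The martingale is correlated with the predictor itself by an amount that we compute exactly. On a well-sampled cube the derivative is nearly zero, so the drift must cancel the martingale, and the information must be large.

Section \ref{sec:general} presents the general theory. Section \ref{sec:designs} treats stratified designs and the counterexample, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{General Theory for Sequential Designs}\label{sec:general}
Let $\Fc_0$ be a $\sigma$-field, independent of $X$ and the errors, that holds any auxiliary randomization. Let $\Fc_i$ be generated by $\Fc_0$ and $Y_1,\dots,Y_i$. A \emph{sequential design} chooses each $s_i$ as an $\Fc_{i-1}$-measurable point of $\Dc$. The rule may depend on $n$ and may repeat sites, but it does not change with the unknown parameter. Let $\PP_\vartheta$ be the law of the data. Multiplying the one-step predictive densities gives the usual log-likelihood, up to a constant:
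\[
\Lc_n(\vartheta)=-\tfrac12\log\det V_\vartheta-\tfrac12(Y-F_n\beta)^\T V_\vartheta^{-1}(Y-F_n\beta).
\]
Here $F_n$ has rows $F(s_i)^\T$, and $V_\vartheta$ is the Mat\'ern matrix at the realized sites plus $\tau I$.

The parameter ranges over a compact rectangle $\Theta\subset(0,\infty)^4\times\RR^p$, and the true value $\vartheta_0$ lies in its interior. We write $\PP_0=\PP_{\vartheta_0}$ and
\[
h=n^{-1/(2\nu_0+d)},\qquad N=h^{-d}=n^{d/(2\nu_0+d)} .
\]
Thus $h$ is the scale at which the field is lost in the noise under even sampling, and $N$ is the effective sample size.

\subsection{An Information Inequality}
\begin{theorem}[Information under Sequential Sampling]\label{thm:info}
Let $d\ge1$ and $\vartheta\in\Theta$. Let $\PP'$ be the law of the data when $f_\vartheta$ is replaced by the positive spectral density $f'$ of another stationary Gaussian field with continuous paths, the mean and nugget being unchanged. There is a constant $C$, depending only on $\Theta$ and $d$, such that for every $n$ and every sequential design
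\[
\KL(\PP_\vartheta,\PP')\le\frac12\int_{\RR^d}\frac{(f'-f_\vartheta)^2}{f'f_\vartheta}\,\min\Big\{C,\frac{nf_\vartheta}{\tau}\Big\}\,dw .
\]
\end{theorem}

\begin{corollary}[Minimax Lower Bounds]\label{cor:lower}
Let $d\ge1$. Assign to $\theta,\nu,\tau$ the rates $N^{-1/2}\log n$, $N^{-1/2}$, $n^{-1/2}$ respectively. For each of these parameters there are $c>0$ and $\vartheta_n\to\vartheta_0$ with the following property. For all large $n$, under every sequential design, every estimator errs by at least $c$ times the rate with probability at least $1/4$ at $\vartheta_0$ or at $\vartheta_n$. If $\nu$ is known, this holds for $\theta$ with the rate $N^{-1/2}$.
\end{corollary}

\subsection{Posterior Contraction and Asymptotic Normality}
\begin{assumption}\label{as:prior}
The dimension is $d\le3$. The prior $\Pi$ has a continuous positive density $\pi$ on $\Theta$. The regressors have $q$ continuous derivatives in a neighborhood of $\Dc$, where the integer $q$ satisfies $q\ge\nu+d/2+1$ throughout $\Theta$.
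\end{assumption}

\begin{assumption}\label{as:design}
Under $\PP_0$:
\begin{itemize}
\item[(i)] $\sup_{s\in\Dc}\min_{i\le n}|s-s_i|\to0$ in probability.
\item[(ii)] There are $c_0,L_0>0$ such that, with probability tending to one, some cube $B\subset\Dc$ of side at least $c_0$ is \emph{saturated}: each of its subcubes of side $L_0h$ contains at least $c_0nh^d$ sites. The cube may depend on the data.
\end{itemize}
\end{assumption}
All cubes are parallel to the axes. Part (i) allows any speed of convergence. Part (ii) constrains only the final counts, and only a fixed fraction of the sites is needed to meet it. Let $k_i(s)$ be the kriging variance of $X(s)$ after $i$ observations, computed under $\vartheta_0$.

\begin{proposition}\label{prop:designs}
Assumption \ref{as:design} holds with $B=\Dc$ if, for some constant $c>0$, either of the following holds.
\begin{itemize}
\item[(a)] $\Dc$ is partitioned into at least $cn$ congruent cubes, and each of them receives a site.
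\item[(b)] At least $cn$ of the steps satisfy $k_{i-1}(s_i)\ge c\sup_\Dc k_{i-1}$.
\end{itemize}
\end{proposition}
Kriging variances for two points of $\Theta$ with the same $\nu$ agree up to constant factors. So when $\nu$ is known, (b) covers rules that maximize a plug-in kriging variance times any data-dependent weight lying between two positive constants. In both (a) and (b), the remaining steps are unrestricted.

As is usual when the smoothness is unknown \citep{BF18,SW26,Cas26}, we center the scale at the highest frequency that can be resolved. Put
\[
\gamma=\log(c_\nu\theta/\tau)+2\nu\log h,\qquad
u=\big(\sqrt N(\gamma-\gamma_0),\ \sqrt N(\nu-\nu_0),\ \sqrt n\log(\tau/\tau_0)\big)^\T,
\]
and $\eta=(\alpha,\beta)$. Let $\Delta_n=\nabla_u\Lc_n(\vartheta_0)$ be the score and $J_n=-\nabla_u^2\Lc_n(\vartheta_0)$ the observed information. Let $\Pi_n^*$ be the posterior of $\eta$ given $(\theta,\nu,\tau)=(\theta_0,\nu_0,\tau_0)$.

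\begin{theorem}[Posterior Limit under Sequential Sampling]\label{thm:bvm}
Suppose that Assumptions \ref{as:prior} and \ref{as:design} hold. Then, under $\PP_0$:
\begin{itemize}
\item[(i)] $J_n$ is positive definite with probability tending to one, and $\Delta_n$, $J_n$, $J_n^{-1}$ are bounded in probability. The posterior of $(u,\eta)$ satisfies
\[
\big\|\Pi(\cdot\mid\Fc_n)-\mathcal N(J_n^{-1}\Delta_n,J_n^{-1})\otimes\Pi_n^*\big\|_{\rm TV}\to0\quad\text{in probability}.
\]
\item[(ii)] For every $M_n\to\infty$, in probability,
\[
\Pi\Big(|\theta-\theta_0|\le\frac{M_n\log n}{\sqrt N},\ |\nu-\nu_0|\le\frac{M_n}{\sqrt N},\ |\tau-\tau_0|\le\frac{M_n}{\sqrt n}\ \Big|\ \Fc_n\Big)\to1 .
\]
\item[(iii)] If also $J_n-J_n^\circ\to0$ in probability for nonrandom matrices $J_n^\circ$, then $J_n^{-1/2}\Delta_n\Rightarrow\mathcal N(0,I)$. In that case the equal-tailed credible intervals for $\theta$, $\nu$ and $\tau$ have asymptotically their nominal coverage.
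\end{itemize}
If $\nu$ is known, the same holds with the second coordinate of $u$ deleted and without the factor $\log n$.
\end{theorem}
By Corollary \ref{cor:lower}, every rate in (ii) is optimal, including the logarithm. The matrix $J_n$ may remain random in the limit, because the rule may use the data to decide how much information to collect. We claim frequentist coverage only under the condition in (iii).

For prediction, let $Y^*(s)=F(s)^\T\beta+X(s)$ and $\mu_\vartheta(s)=\EE_\vartheta\{Y^*(s)\mid\Fc_n\}$. The Bayesian predictor is $\bar\mu=\int\mu_\vartheta\,d\Pi(\vartheta\mid\Fc_n)$.

\begin{theorem}[Efficient Prediction]\label{thm:pred}
Suppose that Assumptions \ref{as:prior} and \ref{as:design} hold, and let $B$ be a nonrandom cube. On the event that $B$ is saturated, $\int_B(\bar\mu-\mu_{\vartheta_0})^2ds=O_P(1/n)$ and
\[
\frac{\int_B\EE_0[\{\bar\mu(s)-Y^*(s)\}^2\mid\Fc_n]\,ds}{\int_B\EE_0[\{\mu_{\vartheta_0}(s)-Y^*(s)\}^2\mid\Fc_n]\,ds}=1+O_P(1/N).
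\]
\end{theorem}

\section{Stratified Designs and a Counterexample}\label{sec:designs}
Let $n$ be a $d$th power, and partition $\Dc$ into $n$ congruent cubes. A design is \emph{adaptively stratified} if it puts exactly one site in each cube. Both the order of the cubes and the positions inside them may depend on the earlier observations.

\begin{theorem}[Adaptively Stratified Designs]\label{thm:strat}
Under Assumption \ref{as:prior}, every adaptively stratified design satisfies Assumption \ref{as:design} and the condition of Theorem \ref{thm:bvm}(iii). One can take $J_n^\circ$ to be the Fisher information for $u$ on the regular grid of cube centers.
\end{theorem}
So the freedom that \citet{LSZ} allow within strata costs nothing to first order, for any smoothness, even when it is exercised in response to the data.

In general, one might hope to replace Assumption \ref{as:design} by growth of the \emph{nominal information} for $\log\theta$,
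\[
I_n^{\rm nom}=\tfrac12\tr\big[\{(V_\vartheta-\tau I)V_\vartheta^{-1}\}^2\big].
\]
This is what the Fisher information would be had the realized sites been fixed in advance. The next theorem shows that such growth is not enough.

\begin{theorem}[Failure of the Nominal Information]\label{thm:counter}
Let $d\ge2$ and $\nu>d/2$. Let $\nu,\tau,\alpha,\beta$ be known, and fix $\theta_0\ne\theta_1$. There is a sequential design, not depending on $n$, with the following properties.
\begin{itemize}
\item[(i)] Every sequence of sites that it can produce has $I_n^{\rm nom}\ge c\,n^{(d-1)/(2\nu+d)}$ for all large $n$, at both $\theta_0$ and $\theta_1$. Were such a sequence fixed in advance, $\theta$ could be estimated at the rate $n^{-(d-1)/(4\nu+2d)}$.
\item[(ii)] The laws of the infinite data sequence under $\theta_0$ and $\theta_1$ are not mutually singular. Hence no estimator of $\theta$ is consistent at both values.
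\end{itemize}
\end{theorem}
The theorem applies, for example, to the Mat\'ern field with $\nu=3/2$ in the plane.

\section{Discussion}\label{sec:disc}
Adaptive sampling leaves the likelihood unchanged, but it can change what the data reveal. Theorems \ref{thm:bvm} and \ref{thm:counter} describe two ends of this phenomenon. A rule can hide $\theta$ by confining its sites to the zero set of a function of the data. It cannot hide $\theta$, or even slow its estimation, once it samples densely and saturates a cube.

Our results have several limits. Assumption \ref{as:design} is sufficient, and we do not claim that it is necessary. In particular, we do not know whether it is enough to occupy a fixed fraction of the cells of side $h$, with the cells chosen adaptively. Compared with \citet{LSZ}, we use a compact parameter set, prove convergence in probability rather than almost surely, and restrict the posterior results to $d\le3$. Finally, Theorem \ref{thm:info} rules out a gain in rate from adaptivity, but it leaves the best constant open.

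\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}
Section \ref{S1} introduces the notation and proves Theorem \ref{thm:info} and Corollary \ref{cor:lower}. Section \ref{S2} deduces Theorem \ref{thm:bvm} from three lemmas, which are proved in Section \ref{S3}. Sections \ref{S4} and \ref{S5} prove the remaining results.

The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the sites, and $x\lesssim y$ means $x\le Cy$. We write $\preceq$ for the order of quadratic forms, $\jw=(1+|w|^2)^{1/2}$, and $\kappa=\nu_0+d/2$, so that $n=h^{-2\kappa}$. Probabilities are under $\PP_0$ unless stated otherwise.

\section{Proof of Theorem \ref{thm:info} and Corollary \ref{cor:lower}}\label{S1}
\subsection{Innovations}
Rescale the data so that $\tau_0=1$. Put $y=Y-F_n\beta_0$ and $f=f_{\vartheta_0}$. Let $\Hc$ be the real Hilbert space of $g\in L^2(\RR^d;\mathbb C)$ with $g(-w)=\overline{g(w)}$. Real even functions of $w$ act on $\Hc$ by multiplication. Set
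\[
\phi_s(w)=f(w)^{1/2}e^{-\imath w^\T s},\qquad \tilde g(s)=\ip g{\phi_s}.
\]
The map $g\mapsto\tilde g$ is an isomorphism from $\Hc$ onto the Sobolev space $H^\kappa(\RR^d)$. Define $\Phi g=(\tilde g(s_1),\dots,\tilde g(s_n))^\T$ and
\[
W=I+\Phi\Phi^*,\quad r=W^{-1}y,\quad m=\Phi^*r,\quad A=\Phi^*W^{-1}\Phi,\quad \Gamma=I-A=(I+\Phi^*\Phi)^{-1}.
\]
A subscript $i$ on $W,r,m,A,\Gamma$ refers, in this section and in the proof of Lemma \ref{lem:info}, to the first $i$ observations. The kriging predictor of $X(s)$ is $\tilde m_i(s)$, and its variance is
\begin{equation}\label{var}
k_i(s)=\ip{\phi_s}{\Gamma_i\phi_s}=\sup_{g\ne0}\ \tilde g(s)^2/\ip g{\Gamma_i^{-1}g}.
\end{equation}
Put
\[
\sigma_i^2=1+k_{i-1}(s_i),\qquad a_i=\Gamma_{i-1}\phi_{s_i}/\sigma_i,\qquad e_i=\{y_i-\tilde m_{i-1}(s_i)\}/\sigma_i .
\]
Sequential Gaussian conditioning gives
\begin{equation}\label{kalman}
m_i=\sum_{j\le i}a_je_j,\qquad A_i=\sum_{j\le i}a_j\otimes a_j\preceq I .
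\end{equation}
The vector $a_i$ is predictable, that is, $\Fc_{i-1}$-measurable. The innovation $e_i$ is standard normal and independent of $\Fc_{i-1}$. Each $a_i$ is a finite combination of the $\phi_s$, so all the multipliers used below can be applied to it.

The first lemma is the $L^2$ case of an inequality of \citet{EMS70}.
\begin{lemma}\label{lem:bessel}
Let $x_i$ be a square-integrable martingale in $\Hc$. Let $g_i$ be predictable with $\sum_ig_i\otimes g_i\preceq KI$, where $K$ is nonrandom. Then
\[
\EE\sum_i\ip{g_i}{x_{i-1}}^2\le\EE\sum_i\ip{g_i}{x_i}^2\le K\,\EE\|x_n\|^2 .
\]
\end{lemma}
\begin{proof}
For $j\in\{i-1,i\}$ we have $\ip{g_i}{x_j}=\EE(\ip{g_i}{x_n}\mid\Fc_j)$. Apply Jensen's inequality and sum over $i$.
\end{proof}

For a nonrandom symmetric operator $T$, define
\[
S(T)=\tfrac12\{\ip m{Tm}-\tr(TA)\}=\sum_i\big\{e_i\ip{a_i}{Tm_{i-1}}+\tfrac12(e_i^2-1)\ip{a_i}{Ta_i}\big\}.
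\]
The summands are martingale differences. Lemma \ref{lem:bessel} therefore gives
\begin{equation}\label{ST}
\EE S(T)=0,\qquad \EE S(T)^2\le\EE\sum_i\ip{a_i}{Tm_i}^2\le\EE\|Tm\|^2=\EE\sum_i\|Ta_i\|^2 .
\end{equation}

Let $\Hc_0$ be the closed span of $\{\phi_s:s\in\Dc\}$. The first bound in the next lemma is of the type used by \citet{SY73}.
\begin{lemma}\label{lem:point}
If $g_j\in\Hc_0$ and $\sum_jg_j\otimes g_j\preceq I$, then $\sum_j|g_j(w)|^2\le C$ for almost every $w$. For any $n$ sites,
\[
\sum_i|a_i(w)|^2\le\min\{C,nf(w)\},\qquad \log\det W\lesssim n^{d/(2\kappa)} .
\]
The constant $C$ is uniform over $\Theta$ and is unchanged when $f$ is multiplied by a constant.
\end{lemma}
\begin{proof}
Fix a smooth compactly supported $\chi$ equal to one on $\Dc$. Given $w$, define $g',g''\in\Hc$ by $\tilde g'(s)=\chi(s)\cos(w^\T s)$ and $\tilde g''(s)=\chi(s)\sin(w^\T s)$. Since $\chi$ has a rapidly decreasing Fourier transform, $\|g'\|^2+\|g''\|^2\le C/f(w)$. The identity
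\[
g(w)=f(w)^{1/2}\{\ip g{g'}-\imath\ip g{g''}\}
\]
holds for $g=\phi_s$ with $s\in\Dc$, and hence almost everywhere for each $g\in\Hc_0$. This proves the first claim. The bound $nf(w)$ follows from $\sum_i\ip{a_i}g^2=\ip g{Ag}\le|\Phi g|^2$ and $|\Phi g'|^2+|\Phi g''|^2=n$.

Finally, apply these bounds to $xf$ for $0<x\le1$. With $K=\Phi\Phi^*$ they give $\tr\{xK(I+xK)^{-1}\}\le\int\min(C,nxf)\,dw\lesssim(nx)^{d/(2\kappa)}$. Integrating against $dx/x$ bounds $\log\det W$.
\end{proof}

Put $\lambda(w)=1+|\log(h\jw)|$. By Lemma \ref{lem:point}, every multiplier $g\ge0$ satisfies
\begin{equation}\label{trace}
\tr(gA)\lesssim\int g(w)\min\{1,(h\jw)^{-2\kappa}\}\,dw,\qquad \EE\ip m{gm}=\EE\tr(gA).
\end{equation}
This integral is $O(N)$ for $g=\lambda^je^{\epsilon\lambda}$, for each $j$ and each fixed $0\le\epsilon<\min(2\nu_0,d)$.

\subsection{The Information Inequality}
\begin{proof}[Proof of Theorem \ref{thm:info}]
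Use the notation above with $\vartheta$ in place of $\vartheta_0$. Primes denote the quantities computed from $f'$ at the same sites. Let $g=(f'-f)/\sqrt{ff'}$, and assume that the integral in the theorem is finite.

Let $\mu_i,\mu_i'$ be the two predictive means of $y_i$. Let $l,l'\in\RR^i$ be the weight vectors, with last entry one, for which $y_i-\mu_i=l^\T(y_1,\dots,y_i)$ and $y_i-\mu'_i=l'^\T(y_1,\dots,y_i)$. Then $W_il=\sigma_i^2(0,\dots,0,1)^\T$ and $\sigma_ia_i=\sum_jl_j\phi_{s_j}$, and likewise with primes.

Put $\bar r=(r_{i-1}^\T,0)^\T$. We have $W_i\bar r=(y_1,\dots,y_{i-1},\mu_i)^\T$ and $l'^\T W_i'\bar r=0$. Therefore
\begin{align*}
\mu_i'-\mu_i&=l'^\T(W_i'-W_i)\bar r=\sigma_i'\ip{a_i'}{gm_{i-1}},\\
\sigma_i'^2-\sigma_i^2&=l'^\T(W_i'-W_i)l=\sigma_i\sigma_i'\ip{a_i'}{ga_i}.
\end{align*}
Since $x-1-\log x\le(x-1)^2/x$, the divergence between the two predictive laws is at most
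\begin{equation}\label{step}
\frac{(\mu_i'-\mu_i)^2}{2\sigma_i'^2}+\frac{(\sigma_i'^2-\sigma_i^2)^2}{2\sigma_i^2\sigma_i'^2}=\tfrac12\EE\big(\ip{a_i'}{gm_i}^2\mid\Fc_{i-1}\big).
\end{equation}
The $a_i'$ are predictable and satisfy $\sum a_i'\otimes a_i'\preceq I$. The chain rule and Lemma \ref{lem:bessel} give
\[
\KL(\PP_\vartheta,\PP')\le\tfrac12\EE\|gm\|^2=\tfrac12\EE\int g^2\sum_i|a_i(w)|^2dw .
\]
Lemma \ref{lem:point} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Note that
\begin{equation}\label{logf}
\log(f_\vartheta/\tau)=\gamma-\nu\log\{h^2(\alpha^2+|w|^2)\}-\tfrac d2\log(\alpha^2+|w|^2).
\end{equation}
Change $\gamma$ or $\nu$ by $\delta=\epsilon N^{-1/2}$, keeping the other one and $\tau,\eta$ fixed. Then $|\log(f'/f)|\lesssim\delta\lambda$. Theorem \ref{thm:info} and the remark after \eqref{trace} bound the divergence by $C\epsilon^2$. The change in $\gamma$ moves $\log\theta$ by $\delta$, and the change in $\nu$ moves it by an amount of order $\delta\log n$.

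Changing $\tau$ alone by $\epsilon n^{-1/2}$ gives divergence at most $C\epsilon^2$ even if $X$ is revealed. For small $\epsilon$, Pinsker's inequality bounds each total variation distance by $1/2$. The two-point testing bound gives the claims.
\end{proof}

\section{Proof of Theorem \ref{thm:bvm}}\label{S2}
Write $\xi=(\gamma,\nu)$ and $t=\log\tau$, and use the coordinates $(\xi,t,\eta)$. Assumptions \ref{as:prior} and \ref{as:design} are in force in the following three lemmas.

\begin{lemma}[Localization]\label{lem:loc}
There is $c_*\in(0,1)$ such that the set $\Uc_n=\{\vartheta\in\Theta:|\xi-\xi_0|+|t|\le n^{-c_*}\}$ satisfies $\Pi(\Uc_n^c\mid\Fc_n)\le\exp(-n^{c_*})$ with probability tending to one.
\end{lemma}

\begin{lemma}[Information]\label{lem:info}
We have $\Delta_n=O_P(1)$ and $J_n=O_P(1)$. For every $\epsilon>0$ there is $c>0$ such that $\liminf_n\PP_0(J_n\succeq cI)\ge1-\epsilon$.
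\end{lemma}

\begin{lemma}[Expansion]\label{lem:exp}
Uniformly over $\Uc_n$, and so over the whole range of $\eta$,
\[
\Lc_n(\xi,t,\eta)-\Lc_n(\xi_0,0,\eta)=u^\T\Delta_n-\tfrac12u^\T J_nu+o_P(1)(|u|+|u|^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
For large $n$, the set $\Uc_n$ is the product of the range of $\eta$ with a convex set of values of $u$, and these convex sets exhaust $\RR^3$. In these coordinates the prior density is proportional to $\theta\tau\pi(\vartheta)$. On $\Uc_n$ this equals $\theta_0\tau_0\pi(\theta_0,\nu_0,\tau_0,\eta)\{1+o(1)\}$ uniformly. By Lemma \ref{lem:exp}, the posterior restricted to $\Uc_n$ is proportional to
\[
\{1+o(1)\}\exp\{u^\T\Delta_n-\tfrac12u^\T J_nu+o_P(1)(|u|+|u|^2)\}\,du\,\Pi_n^*(d\eta).
\]
By Lemma \ref{lem:info}, outside an event of arbitrarily small probability the exponential is at most $Ce^{-c|u|^2}$. Dominated convergence and Lemma \ref{lem:loc} prove (i). They also give
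\begin{equation}\label{moment}
\int_{\Uc_n}|u|^2\,d\Pi(\vartheta\mid\Fc_n)=O_P(1).
\end{equation}
Part (ii) follows because
\begin{equation}\label{theta}
\log(\theta/\theta_0)=(\gamma-\gamma_0)+t-\log(c_\nu/c_{\nu_0})+2(\nu-\nu_0)|\log h| .
\end{equation}

For (iii), pass to a subsequence along which $J_n^\circ\to J$ and $\Delta_n\Rightarrow\Delta$. The matrix $J$ is positive definite by (i). Fix $u$, and let $\vartheta_n$ have the coordinates $(u,\eta_0)$. Move from $\vartheta_n$ to $\vartheta_0$ by changing first the spectral density and then the nugget. Both steps have bounded divergence, by Theorem \ref{thm:info} and the argument for Corollary \ref{cor:lower}. Bounded divergence implies contiguity, so $\PP_{\vartheta_n}$ is contiguous to $\PP_0$.

Le Cam's first lemma and Lemma \ref{lem:exp} now give $\EE\exp(u^\T\Delta-u^\T Ju/2)=1$ for every $u$. Hence $\Delta\sim\mathcal N(0,J)$. After normalization, each of $\log\theta$, $\nu$ and $\log\tau$ is a coordinate of $u$ plus $o(1)$ on bounded sets, by \eqref{theta}. The coverage statement then follows from (i). When $\nu$ is known, the same proof applies with that coordinate omitted.
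\end{proof}

\section{Technical Lemmas}\label{S3}
Every cube of side $c_0$ in $\Dc$ contains one of finitely many fixed cubes of side $c_0/2$. It therefore suffices to argue on the event $\Ec_B$ that a fixed cube $B$ is saturated. Partition $B$ into cells of side between $2L_0h$ and $3L_0h$. On $\Ec_B$, each cell has at least $n_*=\lfloor c_0h^{-2\nu_0}\rfloor$ observations. Let $B'$ be the cube concentric with $B$ with half its side. Let $\nabla_\ell$ be the $q$th order difference with step $\ell$ in the first coordinate.

We use the following sampling inequalities \citep[Theorem 4.1]{ALT}. If $\kappa>d/2$ and a finite set $\mathcal A\subset B$ has sufficiently small fill distance $\delta$, then every $v\in H^\kappa(B)$ satisfies
\[
\|v\|_{L^2(B)}^2\lesssim\delta^{2\kappa}\|v\|_{H^\kappa(B)}^2+\delta^d\sum_{x\in\mathcal A}v(x)^2,\qquad
\|v\|_{L^\infty(B)}^2\lesssim\delta^{2\kappa-d}\|v\|_{H^\kappa(B)}^2+\sum_{x\in\mathcal A}v(x)^2 .
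\]
Apply them to $n_*$ disjoint sets of observations, each with one member per cell, and average. Since $\ip g{\Gamma^{-1}g}=\|g\|^2+|\Phi g|^2$, we obtain on $\Ec_B$, using \eqref{var} for the last bound,
\begin{equation}\label{samp}
\|\tilde g\|^2_{L^2(B)}\lesssim\frac{\ip g{\Gamma^{-1}g}}n,\qquad
\|\widetilde{\Gamma g}\|^2_{L^2(B)}\lesssim\frac{\|g\|^2}n,\qquad
\sup_Bk_n\lesssim h^{2\nu_0}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:loc}}
We follow the scheme of \citet{LSZ}, which combines tests based on quadratic variations with a polynomial evidence bound. Here the variations are applied to a reconstruction of the surface.

On each cell, let $\hat Y$ be the mean of the first $n_*$ observations made in that cell. Let $\hat\tau$ be their sample variance in one fixed cell. The errors at these predictable times are independent $\mathcal N(0,\tau)$ variables, once the list is padded with fresh variables if there are too few visits. Uniformly over $\Theta$, a H\"older norm of $Y^*$ of some positive exponent has Gaussian tails. Hence there is $c_1>0$ such that, for large $n$,
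\[
\sup_{\vartheta\in\Theta}\PP_\vartheta\Big(\Ec_B,\ \sup_B|\hat Y-Y^*|+|\hat\tau-\tau|>n^{-c_1}\Big)\le\exp(-n^{c_1}).
\]

Let $V(g,\ell)=|B'|^{-1/2}\|\nabla_\ell g\|_{L^2(B')}$. Uniformly over $\Theta$,
\[
\EE_\vartheta V(X,\ell)^2=\int f_\vartheta(w)\,|2\sin(\ell w_1/2)|^{2q}dw=\theta K(\nu)\ell^{2\nu}\{1+O(\ell^2)\},
\]
where $K$ is smooth and positive. The covariance operator of $\nabla_\ell X$ on $L^2(B')$ has norm at most $(2\pi)^d$ times the supremum of this integrand, which is $O(\ell^{2\nu+d})$. By Gaussian concentration,
\[
V(X,\ell)=\ell^\nu\big\{\sqrt{\theta K(\nu)}+O(\ell^{d/4})\big\}
\]
except with probability $2\exp(-c\ell^{-d/2})$.

Take $\ell=n^{-c_1/q}$. Adding the trend, and replacing $Y^*$ by $\hat Y$, each change $V$ by $O(\ell^q)=O(\ell^{\nu+1})$. Define $\hat\nu=\log_2\{V(\hat Y,2\ell)/V(\hat Y,\ell)\}$, projected onto the range of $\nu$, and $\hat\theta=V(\hat Y,\ell)^2/\{K(\hat\nu)\ell^{2\hat\nu}\}$. For some $c_2>0$ and all large $n$,
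\[
\sup_{\vartheta\in\Theta}\PP_\vartheta\big(\Ec_B,\ |(\hat\theta,\hat\nu,\hat\tau)-(\theta,\nu,\tau)|>n^{-c_2}\big)\le\exp(-n^{c_2}).
\]
Let $\mathcal G$ be the event that $\Ec_B$ holds and the estimate is within $n^{-c_2}$ of $(\theta_0,\nu_0,\tau_0)$. Then $\PP_0(\Ec_B\setminus\mathcal G)\to0$, and by Fubini's theorem
\[
\EE_0\Big[1_{\mathcal G}\int_{|(\theta,\nu,\tau)-(\theta_0,\nu_0,\tau_0)|>2n^{-c_2}}e^{\Lc_n(\vartheta)-\Lc_n(\vartheta_0)}\,d\Pi\Big]\le\exp(-n^{c_2}).
\]

With probability tending to one, $|Y|\le n$. On that event the gradient of $\Lc_n$ is at most $n^C$ throughout $\Theta$, because $V_\vartheta\succeq cI$ and its entries have bounded derivatives. Integrating over a ball of radius $n^{-C}$ gives $\int e^{\Lc_n(\vartheta)-\Lc_n(\vartheta_0)}d\Pi\ge n^{-C'}$. Markov's inequality proves the lemma for any $c_*<\min(c_2,1)$. \qed

\subsection{Proof of Lemma \ref{lem:info}}
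For a unit vector $v\in\RR^2$, let $b(w)=v_1-v_2\log\{h^2(\alpha_0^2+|w|^2)\}$, so that $|b|\lesssim\lambda$. By \eqref{logf}, moving $\xi$ to $\xi_0+xv$ replaces $W$ by $I+\Phi e^{xb}\Phi^*$. The first two derivatives of $\Lc_n$ at $x=0$ are $S(b)$ and $S(b^2)-J(b)$, where
\[
J(b)=\ip{bm}{Abm}-\tfrac12\tr(bAbA).
\]
By \eqref{ST} and \eqref{trace}, $S(b)$ and $S(b^2)$ are $O_P(\sqrt N)$, and $J(b)=O_P(N)$. At $\vartheta_0$ we also have
\[
\partial_t\Lc_n=\tfrac12\sum_i(e_i^2-1),\qquad \partial_t^2\Lc_n=-\tfrac12\sum_ie_i^2,\qquad \partial_t\partial_x\Lc_n=-\tfrac12\ip m{bm}=O_P(N).
\]
Since $N=o(n)$, the matrix $J_n$ is block diagonal up to $o_P(1)$. Its blocks are the quadratic form $v\mapsto J(b)/N$ and the number $1/2$.

It remains to bound $J(b)$ from below. Every $o_P$ term below is linear or quadratic in $v$, and is therefore uniform in $v$.

\medskip\noindent{\sc Step 1: two auxiliary sequences.}
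Let $G_{ij}=\ip{a_i}{ba_j}$, and define the predictable vectors
\[
\bar a_i=A_iba_i=\sum_{j\le i}G_{ji}a_j,\qquad
\dot a_i=\tfrac12(\Gamma_{i-1}+\Gamma_i)ba_i=ba_i-\bar a_i+\tfrac12G_{ii}a_i .
\]
For a large constant $C_0$, the frequencies $|w|>n^{C_0}$ contribute at most one to $\sum\|ba_i\|^2$, by Lemma \ref{lem:point}. At the other frequencies $|b|\lesssim\log n$. Hence $\sum ba_i\otimes ba_i\preceq C\log^2n\,I$ and $\|G\|\lesssim\log n$.

Triangular truncation increases the operator norm of an $n\times n$ matrix by at most a factor $C\log n$ \citep{KP70}. Together with \eqref{kalman} and \eqref{trace}, this gives
\begin{equation}\label{aux}
\sum_i(\bar a_i\otimes\bar a_i+\dot a_i\otimes\dot a_i)\preceq C\log^4n\,I,\qquad
\sum_i\|\dot a_i\|^2\le\sum_i\|ba_i\|^2\lesssim N .
\end{equation}

\medskip\noindent{\sc Step 2: the information dominates a drift.}
Put $z_i=\ip{a_i}{bm_{i-1}}$. By \eqref{kalman}, the $i$th observation increases $J(b)$ by
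\[
z_i^2+\tfrac12G_{ii}^2+2e_i\ip{\bar a_i}{bm_{i-1}}+(e_i^2-1)\ip{\bar a_i}{ba_i}.
\]
The last two terms are martingale differences. By Lemma \ref{lem:bessel} and \eqref{aux}, their total variance is at most $4\EE\sum\ip{\bar a_i}{bm_i}^2\lesssim N\log^4n$. Also, $\sum G_{ii}^2(e_i^2-1)$ has variance $O(N\log^2n)$. Therefore
\[
J(b)\ge\tfrac12\sum_i(z_i+\tfrac12G_{ii}e_i)^2-o_P(N).
\]
Now let $Z_i=\Gamma_ibm_i$ and $U_i=\sum_{j\le i}\dot a_je_j$. Direct calculation gives
\[
Z_i-Z_{i-1}=\dot a_ie_i-a_i(z_i+\tfrac12G_{ii}e_i).
\]
Since $A\preceq I$, we have $\|\sum x_ia_i\|^2\le\sum x_i^2$ for all real numbers $x_i$. It follows that
\begin{equation}\label{drift}
J(b)\ge\tfrac12\|U_n-Z_n\|^2-o_P(N).
\end{equation}

\medskip\noindent{\sc Step 3: the martingale is correlated with the predictor.}
Fix $L\ge2$, and put
\[
\ell=Lh,\qquad N_\ell=\ell^{-d}=N/L^d,\qquad \psi_x=\ell^{-\nu_0}\nabla_\ell\phi_x,\qquad P=\ell^{-d}\int_{B'}\psi_x\otimes\psi_x\,dx .
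\]
Then $\ip g{Pg}=\ell^{-2\kappa}\|\nabla_\ell\tilde g\|^2_{L^2(B')}$. Plancherel's theorem gives $\|P\|\le C$, and we have $\tr P\lesssim N_\ell$. In the rest of the proof the constants do not depend on $L$, although $n$ is taken large depending on $L$.

The definition of $\dot a_i$ gives the exact identity
\[
\Gamma_{i-1}b\Gamma_{i-1}-\Gamma_ib\Gamma_i=a_i\otimes\dot a_i+\dot a_i\otimes a_i .
\]
Thus $\sum_i\ip{\dot a_i}{Pa_i}=\frac12\tr\{P(b-\Gamma b\Gamma)\}$. The difference between $\ip{U_n}{Pm}$ and this sum is
\[
\sum_i\big\{e_i\ip{\dot a_i}{Pm_{i-1}}+e_i\ip{a_i}{PU_{i-1}}+(e_i^2-1)\ip{\dot a_i}{Pa_i}\big\}.
\]
By Lemma \ref{lem:bessel} and \eqref{aux}, its second moment is $O(N\log^4n)$. Hence
\begin{equation}\label{corr}
\ip{U_n}{Pm}=\tfrac12\tr(Pb)-\tfrac12\tr(P\Gamma b\Gamma)+o_P(N).
\end{equation}

The substitution $w\mapsto w/\ell$ shows that
\[
\tr(Pb)/N_\ell\to K_0(v_1+2v_2\log L)-K_1v_2
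\]
for constants $K_0>0$ and $K_1$, uniformly in $v$. The limits at $L$ and at $L^2$ differ by $2K_0v_2\log L$. So the larger of their absolute values is at least a constant multiple of $|v_2|\log L$, and hence of $|v_1|$ as well. Consequently there is $c_3>0$ such that, for every $v$, at least one of the scales $L,L^2$ satisfies
\begin{equation}\label{signal}
|\tr(Pb)|\ge c_3N_\ell .
\end{equation}

\medskip\noindent{\sc Step 4: the effect of saturation.}
On $\Ec_B$, the bounds \eqref{samp} give
\begin{equation}\label{sat}
\ip{Z_n}{PZ_n}\lesssim L^{-2\kappa}\|\lambda m\|^2,\qquad \tr(P\Gamma^2)\le\tr(P\Gamma)\lesssim L^{-2\nu_0}N_\ell .
\end{equation}
Choose an integer $j$ with $(2j-2)\nu_0\ge d$. Writing $\Gamma=I-A$ and using \eqref{trace},
\[
\tr(P\Gamma b^{2j}\Gamma)\le2\tr(Pb^{2j})+2\|P\|\tr(b^{2j}A)\lesssim N_\ell(1+\log L)^{2j}+N\lesssim N .
\]
Since $|b|\le L^{\nu_0}+L^{(1-2j)\nu_0}b^{2j}$, this and \eqref{sat} give
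\begin{equation}\label{rem}
|\tr(P\Gamma b\Gamma)|\lesssim L^{-\nu_0}N_\ell .
\end{equation}

Fix $\epsilon>0$. We have $\EE\|\lambda m\|^2\lesssim N$ and $\EE\ip m{Pm}=\EE\tr(PA)\lesssim N_\ell$. So there is $C_\epsilon$, not depending on $L$, such that with probability at least $1-\epsilon$,
\[
\|\lambda m\|^2\le C_\epsilon N,\qquad \ip m{Pm}\le C_\epsilon N_\ell\quad\text{at both scales}.
\]
Work on the intersection of this event with $\Ec_B$. By \eqref{sat} and the Cauchy--Schwarz inequality, $|\ip{Z_n}{Pm}|\lesssim C_\epsilon L^{-\nu_0}N_\ell$ at both scales.

Now fix $L$ large, depending on $\epsilon$. At a scale satisfying \eqref{signal}, equations \eqref{corr} and \eqref{rem} yield
\[
|\ip{U_n-Z_n}{Pm}|\ge\tfrac14c_3N_\ell-o_P(N).
\]
Since $\|Pm\|^2\lesssim C_\epsilon N_\ell$, we obtain $\|U_n-Z_n\|^2\ge cC_\epsilon^{-1}L^{-2d}N-o_P(N)$. The lemma follows from \eqref{drift}, on applying this to each of the finitely many cubes $B$. \qed

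\subsection{Proof of Lemma \ref{lem:exp}}
All bounds in this proof are uniform over $\Uc_n$. Let $b_1,b_2$ be the multipliers $b$ for the two coordinate directions. For a positive semidefinite matrix $T$, write $|x|_T^2=x^\T Tx$.

\medskip\noindent{\sc Step 1: the residuals.}
By Assumption \ref{as:prior}, $F^\T(\beta-\beta_0)=\tilde g_\beta$ on $\Dc$ for some $g_\beta$ with $\|\jw g_\beta\|\le C$. Let $M=f_\vartheta/(\tau f)$, and put
\[
W_\vartheta=I+\Phi M\Phi^*,\quad r_\vartheta=W_\vartheta^{-1}(y-\Phi g_\beta),\quad m_\vartheta=\Phi^*r_\vartheta,\quad R_\vartheta=|r_\vartheta|^2_{W_\vartheta}.
\]
Then $2\Lc_n=-nt-\log\det W_\vartheta-e^{-t}R_\vartheta$. By \eqref{logf},
\begin{equation}\label{M}
|M-1|\lesssim\jw^{-2}+|\xi-\xi_0|\,\lambda e^{C|\xi-\xi_0|\lambda}.
\end{equation}
For large $C_0$, the frequencies $|w|>n^{C_0}$ contribute a matrix of norm at most $1/n$ to each of the matrices considered below. At the other frequencies, $\lambda\lesssim\log n$ and $c\le M\le C$. Hence $cW\preceq W_\vartheta\preceq CW$ and $\Phi(M-1)^2\Phi^*\preceq CW$.

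Define $\zeta^0=(M-1)m+g_\beta$ and $\zeta=(M-1)m_\vartheta+g_\beta$. Then
\begin{equation}\label{res}
W_\vartheta(r_\vartheta-r)=-\Phi\zeta^0,\qquad W(r_\vartheta-r)=-\Phi\zeta,\qquad m_\vartheta-m=-A\zeta .
\end{equation}
Because $d\le3$, \eqref{trace} gives $\|\jw^{-7/4}m\|=O_P(1)$. From \eqref{M} and \eqref{res} we obtain
\begin{equation}\label{zeta}
\|m_\vartheta-m\|+|r_\vartheta-r|_W+\|\zeta\|\lesssim\|\zeta^0\|\le O_P(1)\,(1+\sqrt N|\xi-\xi_0|).
\end{equation}

By \eqref{res}, $R_\vartheta-\sum e_i^2=-\ip m\zeta-\ip{g_\beta}{m_\vartheta}$. This is $o_P(n)$ on $\Uc_n$, and it is $O_P(\sqrt N)=o_P(\sqrt n)$ when $\xi=\xi_0$. Therefore
\begin{equation}\label{tder}
\partial_t\Lc_n(\xi_0,0,\eta)=\partial_t\Lc_n(\vartheta_0)+o_P(\sqrt n),\qquad \partial_t^2\Lc_n(\vartheta)=-n/2+o_P(n).
\end{equation}

\medskip\noindent{\sc Step 2: low frequencies.}
We claim that
\begin{equation}\label{compact}
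\|\jw^{-1/4}Ab_jm\|=o_P(\sqrt N).
\end{equation}
Apply Lemma \ref{lem:point} to an orthonormal basis of $\Hc_0$. It shows that multiplication by $1_{|w|\le K}$ is a Hilbert--Schmidt operator on $\Hc_0$ for each $K$. Hence multiplication by $\jw^{-1/4}$ is compact on $\Hc_0$.

The vector $Ab_jm$ lies in $\Hc_0$ and has norm $O_P(\sqrt N)$. So it suffices to show, for each fixed $s\in\Dc$, that
\[
\ip{\phi_s}{Ab_jm}=\ip{b_j\phi_s}m-\ip{\Gamma\phi_s}{b_jm}=o_P(\sqrt N).
\]
The first term has second moment at most $\|b_j\phi_s\|^2\lesssim\log^2n$. The second is at most $k_n(s)^{1/2}\|b_jm\|$ in absolute value. By Assumption \ref{as:design}(i), the number of sites in any fixed neighborhood of $s$ tends to infinity in probability. Averaging over these sites shows that $k_n(s)\to0$ in probability, which proves \eqref{compact}.

\medskip\noindent{\sc Step 3: matrix bounds.}
Let $W_j$ and $W_{jk}$ now denote the derivatives of $W_\vartheta$ in $\xi$. A superscript $0$ denotes the value at $\vartheta_0$. Put
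\[
K_1=\Phi\Phi^*+n^{-1}I,\qquad K_2=\Phi\jw^{-7/4}\Phi^*+n^{-1}I,\qquad [T]=|r|_T^2+\tr(W^{-1}T).
\]
Then $K_2\preceq K_1\preceq W$. By \eqref{trace} and $|r|^2\le\sum e_i^2$, we have $[K_1]=O_P(N)$ and $[K_2]=O_P(N^{5/12})$. For $T\in\{W_\vartheta-I,W_j,W_{jk}\}$, splitting the frequencies as in Step 1 gives
\begin{equation}\label{order}
\pm T\preceq C\log^2n\,K_1,\qquad \pm(T-T^0)\preceq C\log^3n\,(|\xi-\xi_0|K_1+K_2).
\end{equation}
We use three elementary facts. If $\pm T\preceq T'\preceq CW$, then:
\begin{itemize}
\item $|x^\T Tx'|\le|x|_{T'}|x'|_{T'}$;
\item $|Tx|_{W^{-1}}\lesssim|x|_{T'}$;
\item the nuclear norm of $W^{-1/2}TW^{-1/2}$ is at most $\tr(W^{-1}T')$.
\end{itemize}
The derivatives of the log-likelihood are
\begin{align*}
2\partial_j\Lc_n&=e^{-t}r_\vartheta^\T W_jr_\vartheta-\tr(W_\vartheta^{-1}W_j),\\
2\partial_{jk}\Lc_n&=e^{-t}r_\vartheta^\T(W_{jk}-2W_jW_\vartheta^{-1}W_k)r_\vartheta-\tr(W_\vartheta^{-1}W_{jk})+\tr(W_\vartheta^{-1}W_jW_\vartheta^{-1}W_k).
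\end{align*}
Replace the factors in each trace by their values at $\vartheta_0$, one at a time, using $W_\vartheta^{-1}-W^{-1}=-W^{-1}(W_\vartheta-W)W_\vartheta^{-1}$. By \eqref{order}, each trace changes by at most $C\log^Cn\,(|\xi-\xi_0|[K_1]+[K_2])$. This is $o_P(N)$ on $\Uc_n$, and it is $o_P(\sqrt N)$ when $\xi=\xi_0$.

\medskip\noindent{\sc Step 4: the gradient.}
Let $\xi=\xi_0$ and $t=0$. Then
\[
r_\vartheta^\T W_jr_\vartheta-r^\T W_j^0r=r_\vartheta^\T(W_j-W_j^0)r_\vartheta+(r_\vartheta-r)^\T W_j^0(r_\vartheta-r)-2\ip\zeta{Ab_jm}.
\]
The first two terms are $O_P(N^{5/12}\log^3n)$ by \eqref{zeta} and \eqref{order}. For the third, note that
\[
\|\jw^{1/4}\zeta\|\lesssim1+\|\jw^{-7/4}m\|+\|m_\vartheta-m\|=O_P(1).
\]
So the third term is $o_P(\sqrt N)$ by \eqref{compact}. Thus $\partial_j\Lc_n(\xi_0,0,\eta)=\partial_j\Lc_n(\vartheta_0)+o_P(\sqrt N)$.

\medskip\noindent{\sc Step 5: the Hessian.}
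On $\Uc_n$ we have $|r_\vartheta-r|_W^2+|\xi-\xi_0|[K_1]+[K_2]=O_P(Nn^{-c})$. By \eqref{order} and the facts in Step 3, replacing $e^{-t},r_\vartheta,W_j,W_k,W_{jk}$ by their values at $\vartheta_0$ changes the quadratic forms in $\partial_{jk}\Lc_n$ by $O_P(Nn^{-c/2}\log^Cn)$.

It remains to replace the middle factor $W_\vartheta^{-1}$. Let $x_j=W_j^0r=\Phi b_jm$. Then
\[
x_j^\T(W_\vartheta^{-1}-W^{-1})x_k=-(W^{-1}x_j)^\T(W_\vartheta-W)W_\vartheta^{-1}x_k .
\]
By \eqref{M}, $\pm(W_\vartheta-W)\preceq T':=C(n^{-c_*}\log n\,W+\Phi\jw^{-2}\Phi^*)$. Moreover,
\begin{align*}
|W_\vartheta^{-1}x_k|_{T'}&\lesssim\|b_km\|=O_P(\sqrt N),\\
|W^{-1}x_j|_{T'}^2&\lesssim n^{-c_*}\log n\,\|b_jm\|^2+\|\jw^{-1}Ab_jm\|^2=o_P(N),
\end{align*}
where the last step uses \eqref{compact}. Hence $\partial_{jk}\Lc_n(\vartheta)=\partial_{jk}\Lc_n(\vartheta_0)+o_P(N)$.

Finally, $\partial_t\partial_j\Lc_n=-\frac12e^{-t}r_\vartheta^\T W_jr_\vartheta=O_P(N\log^2n)=o_P(\sqrt{nN})$. Taylor's theorem in $(\xi,t)$ at fixed $\eta$, together with \eqref{tder} and Step 4, proves the lemma. \qed

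\section{Proofs of Proposition \ref{prop:designs} and Theorems \ref{thm:pred} and \ref{thm:strat}}\label{S4}
Suppose that a cube of side $\ell\le1$ centered at $s$ contains $j$ sites. In \eqref{var}, take $\tilde g$ to be a rescaled smooth bump supported in that cube. This gives
\begin{equation}\label{bump}
k_n(s)\ge(C\ell^{-2\nu_0}+j)^{-1}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:designs}]
Case (a) is immediate because $n^{-1/d}=o(h)$. In case (b), the variances $k_i$ are bounded and decrease in $i$. By Lemma \ref{lem:point},
\[
\sup_\Dc k_n\lesssim\frac1n\sum_ik_{i-1}(s_i)\lesssim\frac1n\sum_i\log\sigma_i^2=\frac{\log\det W}n\lesssim h^{2\nu_0}.
\]
Now \eqref{bump} with $\ell=L_0h$ and $L_0$ large gives $j\ge ch^{-2\nu_0}=cnh^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
For $\vartheta\in\Uc_n$, the difference $\mu_\vartheta-\mu_{\vartheta_0}$ equals $\tilde g$, where by \eqref{res}
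\[
g=g_\beta+Mm_\vartheta-m=\zeta+m_\vartheta-m=\Gamma\zeta .
\]
On $\Ec_B$, \eqref{samp} and \eqref{zeta} therefore give $\|\mu_\vartheta-\mu_{\vartheta_0}\|_{L^2(B)}^2\le O_P(1)(1+|u|^2)/n$. Outside $\Uc_n$ we use the bound $|\mu_\vartheta|\le n^C$, valid when $|Y|\le n$, together with Lemma \ref{lem:loc}. Jensen's inequality and \eqref{moment} prove the first claim.

The ratio in the theorem equals $1+\int_B(\bar\mu-\mu_{\vartheta_0})^2/\int_Bk_n$. At least half of the cells of $B$ contain at most $Cnh^d$ sites. Applying \eqref{bump} in the central parts of these cells gives $\int_Bk_n\ge ch^{2\nu_0}=cN/n$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strat}]
Assumption \ref{as:design} holds by Proposition \ref{prop:designs}(a). Let $s_i^\circ$ be the center of the stratum containing $s_i$, and let $A^\circ,\Gamma^\circ$ be the nonrandom operators for the grid of centers. Partition $\Dc$ into boxes $Q$ that are unions of strata and have sides between $h$ and $3h$. By Sobolev embedding and scaling, for $x,x'\in Q$,
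\[
|v(x)^2-v(x')^2|\lesssim(|x-x'|/h)^c\big\{h^{-d}\|v\|^2_{L^2(Q)}+h^{2\nu_0}|v|^2_{H^\kappa(Q)}\big\},
\]
where $|\cdot|_{H^\kappa}$ is the Sobolev--Slobodeckij seminorm. Sum over the sites, and apply \eqref{samp} to the grid. This gives
\[
\sum_i|\tilde g(s_i)^2-\tilde g(s_i^\circ)^2|\lesssim(n^{-1/d}/h)^c\big\{n\|\tilde g\|_{L^2(\Dc)}^2+\|g\|^2\big\}\le o(1)\ip g{(\Gamma^\circ)^{-1}g}.
\]
Thus $\Gamma^{-1}$ lies between $\{1\pm o(1)\}(\Gamma^\circ)^{-1}$. So $\|A-A^\circ\|\to0$, uniformly over the positions.

The operator $T=bA^\circ b$ is nonrandom and has norm $O(\log^2n)$, by Step 1 in the proof of Lemma \ref{lem:info}. Hence \eqref{ST} gives $S(T)=o_P(N)$, and
\[
\ip{bm}{Abm}=\ip m{Tm}+o_P(N)=\tr(bA^\circ bA)+o_P(N).
\]
Both $\tr(b^2A)$ and $\tr(b^2A^\circ)$ are $O(N)$. So each $A$ in $\tr(bA^\circ bA)$ and in $\tr(bAbA)$ can be replaced by $A^\circ$ at a cost of $o(N)$. Therefore
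\[
J(b)=\tfrac12\tr(bA^\circ bA^\circ)+o_P(N),
\]
and the leading term is the Fisher information of the grid in the direction $v$. The entries involving $u_3$ tend to $0$, $0$ and $1/2$, both for $J_n$ and for the Fisher information of the grid.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{S5}
We may assume $\tau=1$ and $\beta=0$. Unprimed quantities refer to $\theta_0$ and primed ones to $\theta_1$. Let $\delta_i(x)$ be the kriging predictor of $X(x)$ under $\theta_1$ minus that under $\theta_0$, after $i$ observations.

\medskip\noindent{\sc The design.}
Take $s_1=0$ and $s_2=(1,0,\dots,0)$. The vector $(1,-1)$ is an eigenvector of the covariance matrix of $(X(s_1),X(s_2))$, with a positive eigenvalue proportional to $\theta$. So for the data $(y_1,y_2)=(1,-1)$ we have $\delta_2(s_1)=-\delta_2(s_2)\ne0$. By continuity there is $\rho\in(0,1]$ such that, for these data, $\delta_2$ is bounded away from zero and has opposite signs on the two faces
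\[
\{0\}\times[0,\rho]^{d-1}\quad\text{and}\quad\{1\}\times[0,\rho]^{d-1}.
\]

Choose $t_3,t_4,\ldots\in[0,\rho]^{d-1}$ so that, for each $j$, any $2^{j(d-1)}$ consecutive terms visit all the dyadic subcubes of side $\rho2^{-j}$. For example, let the successive digits of $i$ in base $2^{d-1}$ select nested subcubes. For $i\ge3$, let $s_i$ be the leftmost zero of $\delta_{i-1}$ on the segment $[0,1]\times\{t_i\}$. If there is no zero, let $s_i=(0,t_i)$. Let $T$ be the first step at which there is no zero, so that $\{T\le i\}\in\Fc_{i-1}$.

\medskip\noindent{\sc Proof of (i).}
Take $\ell=\rho2^{-j}$ of the order of $h$. Above each dyadic subcube of side $\ell$ there are at least $cnh^{d-1}$ sites. So some cube of side $\ell$ above it contains at least $cnh^d=ch^{-2\nu}$ sites. We can select at least $ch^{1-d}$ such cubes with mutual distances at least $2\ell$.

Let $\chi_j$ be rescaled smooth bumps with disjoint supports, equal to one on the selected cubes. If $\tilde g=\sum x_j\chi_j$, then $|\Phi g|^2\ge ch^{-2\nu}|x|^2$. Also $\|g\|^2\lesssim h^{-2\nu}|x|^2$, by interpolation between integer Sobolev norms. By the min--max principle, $\Phi\Phi^*$ has at least $ch^{1-d}$ eigenvalues $\lambda_j\ge c$. This proves the bound on $I_n^{\rm nom}$.

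For fixed sites, let $\hat y_j$ be the coordinates of $y$ along the corresponding eigenvectors. The average of $\theta_0(\hat y_j^2-1)/\lambda_j$ is unbiased for $\theta$ and has variance $O(h^{d-1})$, which gives the stated rate.

\medskip\noindent{\sc The zeros persist with positive probability.}
For $3\le i<T$, the two predictors agree at $s_i$. Hence $e_i'=e_i\sigma_i/\sigma_i'$, and
\[
\delta_i(x)-\delta_{i-1}(x)=\big\{(\sigma_i/\sigma_i')\ip{a_i'}{\phi_x'}-\ip{a_i}{\phi_x}\big\}e_i .
\]
Let $H_i(x)$ be the sum of these increments over the steps $j$ with $3\le j\le i$ and $j<T$. Under $\theta_0$, this is a martingale with conditionally Gaussian increments. The ratios $\sigma_i/\sigma_i'$ are bounded. By \eqref{kalman}, the predictable variation of $H(x)$ is at most $C$, and that of $H(x)-H(x')$ is at most $C\|\phi_x-\phi_{x'}\|^2\lesssim|x-x'|^c$.

The exponential maximal inequality now gives sub-Gaussian bounds for $\sup_i|H_i(x)|$ and $\sup_i|H_i(x)-H_i(x')|$, conditionally on $\Fc_2$. Chaining in $x$ yields
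\[
\EE\Big\{\sup_i\sup_{x\in\Dc}|H_i(x)|\ \Big|\ \Fc_2\Big\}\le C_1
\]
for a nonrandom constant $C_1$.

The function $\delta_2$ is linear in $(y_1,y_2)$, and this pair has a positive density. So with positive probability, $\delta_2$ has opposite signs on the two faces and exceeds $2C_1$ in absolute value on both. Given this event, $\sup|H|\le2C_1$ with probability at least $1/2$. In that case the signs on the faces never change, and each segment has a zero by the intermediate value theorem. Thus $\PP_{\theta_0}(T=\infty)>0$.

\medskip\noindent{\sc Proof of (ii).}
For any set $\mathcal I$ of $j$ indices, conditioning on fewer observations increases the variances. By Lemma \ref{lem:point} applied to the sites in $\mathcal I$,
\[
\sum_{i\in\mathcal I}\log\{1+k_{i-1}(s_i)\}\lesssim j^{d/(2\nu+d)} .
\]
So the $j$th largest of the bounded numbers $k_{i-1}(s_i)$ is $O(j^{-2\nu/(2\nu+d)})$. Since $\nu>d/2$, it follows that $\sum_ik_{i-1}(s_i)^2\le C$ for every sequence of sites.

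For $3\le i<T$, the predictive means agree and $|\sigma_i'^2-\sigma_i^2|\lesssim k_{i-1}(s_i)$. By the bound on the left side of \eqref{step}, the laws of the stopped data $(Y_i)_{i<T}$ under $\theta_0$ and $\theta_1$ have finite Kullback--Leibler divergence. The first is therefore absolutely continuous with respect to the second.

Let $\mathcal G$ be any event with $\PP_{\theta_1}(\mathcal G)=0$. The event $\mathcal G\cap\{T=\infty\}$ is determined by the stopped data, so it has $\PP_{\theta_0}$-probability zero. Hence $\PP_{\theta_0}(\mathcal G)\le1-\PP_{\theta_0}(T=\infty)<1$, and the two laws are not mutually singular. An estimator consistent at both values would converge almost surely under both laws along a subsequence, which would make them singular. \qed

\end{document}
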